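# Query Complexity of Subspace Learning and Subspace Selection for Black-Box Prompt Tuning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Black-box prompt tuning becomes cheap once a good low-dimensional subspace of prompts is known. We ask how many API calls it takes to find one. Tasks are convex Lipschitz losses on $\mathbb R^D$, drawn from an unknown distribution and observed through function values. The goal is a subspace of dimension $K$ that serves a new task as well as the best $k$-dimensional subspace, up to error $\epsilon$. In high dimension there is a threshold at $K=\Theta(k/\epsilon^2)$. Above it, $\Theta(kD/\epsilon^2)$ calls are necessary and sufficient. Below it, every algorithm needs $\exp(\Omega(k))$ calls, even if one $k$-dimensional subspace solves every task exactly. For $K=O(k)$, the optimal number of calls is $\exp(\Theta(k^2/\epsilon^2))$, up to a factor $D$. Finally, for $K=k$ the optimal number of training tasks is $\Theta(k^2/\epsilon^3)$.

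**KEYWORDS:** Gradient-free optimization, subspace selection, oracle complexity, meta-learning

## 1 INTRODUCTION

A language model behind an API can be adapted only by submitting prompts and reading off losses. Continuous prompts have thousands of coordinates, and the cost of gradient-free optimization grows with the dimension. Practical methods therefore search in a subspace, either random [20] or learned from earlier tasks [24].

Zhang, Zhang, Gu and Chang [23] split the construction of this subspace into two phases. *Subspace learning* collects a pool of orthogonal directions, and *subspace selection* shrinks the pool. Tuning in the selected subspace then takes a few hundred calls instead of several thousand. That count excludes the first two phases, which are treated as pre-training. Moreover, their convergence theorem gives a stationary point of the selection objective, and does not bound the quality of the subspace.

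This leaves the central question open: **how small a good subspace can be found with a given number of API calls?** We study it for all algorithms, with no diversity or curvature assumption on the tasks. The two phases turn out to have very different costs. Our contributions are as follows.

- **The dimension reachable with polynomially many calls is $\Theta(k/\epsilon^2)$.** In high dimension, an orthogonal learning rule reaches it with the optimal $\Theta(kD/\epsilon^2)$ calls. Going below it by a sufficiently large constant factor costs $\exp(\Omega(k))$ calls.
- **Selecting $O(k)$ dimensions costs $\exp(\Theta(k^2/\epsilon^2))$ calls**, up to a factor $D$. For exactly solvable tasks in a pool of dimension $D\le k/\epsilon^2$, we also find the trade-off in $K$: the exponent is $kD/K$, up to a factor $\log(1/\epsilon)$.
- **Selecting exactly $k$ dimensions takes $\Theta(k^2/\epsilon^3)$ tasks.** One algorithm attains both this bound and the optimal order of the exponent for calls.

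## 2 RELATED WORKS

### 2.1 Black-Box Optimization.

Two-point methods minimize one convex Lipschitz function with $O(D/\epsilon^2)$ calls [10, 15, 19]. Greedy methods for convex problems with a rank constraint trade rank for accuracy [17]. For robust subspace approximation, Clarkson and Woodruff [9] give algorithms with an $\exp(\mathrm{poly}(k/\epsilon))$ term in the running time, together with an NP-hardness result. Matrix completion with relaxed rank is hard under a conjecture on graph coloring [13]. Our lower bounds count calls and are unconditional.

The idea of hiding a thin spike from an oracle comes from lower bounds for the radii of convex bodies [6]. We combine it with a rank argument for nearly diagonal matrices [2]. Our selection algorithms borrow the enumeration of advice from core-set clustering [4], random sampling from Clarkson's algorithm [8], and the combination of chaining with exponential moment bounds from [3].

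### 2.2 Learning a Subspace from Tasks.

Shared prompt subspaces have been studied experimentally in [16, 23, 24]. The statistical model goes back to Baxter [5]. Dimension-dependent guarantees are known for regression, halfspaces and further classes of objectives [1, 7, 11, 21].

The closest dimension-free result is due to Maurer, Pontil and Romera-Paredes [14]. For linear predictors, their bound on the cost of learning a subspace from $n$ tasks has order $k/\sqrt n$. It relies on uniform convergence, which fails for general convex losses [12, 18]. We show that the rate itself then changes, to $(k^2/n)^{1/3}$. This lower bound uses losses indexed by random subsets of a code, an idea of Feldman [12].

## 3 SUBSPACE LEARNING AND SELECTION FOR PROMPT TUNING

### 3.1 Brief Review of the Setting

Place the initial prompt at the origin, and let $B$ be the Euclidean unit ball of $\mathbb R^D$. A *task* is a loss $f:\mathbb R^D\to\mathbb R$, such as the loss on one few-shot training set. Tasks come from a distribution $\mathcal D$. The quality of a linear subspace $V$ is measured by

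$$\ell_f(V)=\min_{x\in V\cap B}f(x),\qquad R(V)=\mathbb E_{f\sim\mathcal D}\,\ell_f(V).$$

Let $V^*$ minimize $R$ among subspaces of dimension $k$. The *excess risk* of $V$ is $R(V)-R(V^*)$. We write $P_V$ for the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$.

A *learner* draws independent tasks, evaluates them at adaptively chosen points, and returns a subspace. Each evaluation is one *call*. Randomization is allowed and computation is free.

### 3.2 Algorithms

**3.2.1 Prompt Tuning.** Algorithm 1 tunes a prompt $Uz$ using the Gaussian two-point estimator. It perturbs in the full space, so its averaged gradient estimate also indicates which directions $U$ is missing.

> **Algorithm 1** $\mathrm{Tune}(f,U,N)$, for $U\in\mathbb R^{D\times r}$ with $\|U\|_{\rm op}\le1$
>
> Set $z_1=0$, $\eta=1/(2\sqrt{rN})$ and $\mu=\sqrt{r/(ND)}$. For $t=1,\dots,N$:
> 1. Put $x_t=Uz_t$ and draw $u_t\sim\mathcal N(0,I_D)$.
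> 2. Compute $\hat g_t=\dfrac{f(x_t+\mu u_t)-f(x_t-\mu u_t)}{2\mu}\,u_t$.
> 3. Let $z_{t+1}$ be the projection of $z_t-\eta U^\top\hat g_t$ onto the unit ball.
>
> **Output:** $\bar x=\frac1N\sum_tx_t$ and $\bar g=\frac1N\sum_t\hat g_t$.

**3.2.2 Subspace Learning.** As in [23], the pool grows by one orthogonal direction at a time. Here each direction comes from an averaged gradient rather than from a tuned prompt.

> **Algorithm 2** Subspace learning
>
> Set $T=\lceil36k/\epsilon^2\rceil$, $N=\max\{D,\lceil196T/\epsilon^2\rceil\}$ and $W_1=\{0\}$. For $t=1,\dots,T$:
> 1. Let $U$ be an orthonormal basis of $W_t$, padded with zeros to $T$ columns.
> 2. Draw $f_t$ and obtain $\bar g$ from $\mathrm{Tune}(f_t,U,N)$.
> 3. Put $g_t=P_{W_t}^\perp\bar g$ and $W_{t+1}=W_t+\mathbb Rg_t$.
>
> **Output:** $W_{T+1}$.

**3.2.3 Subspace Selection.** To stay in dimension $k$, a new direction must be merged into the existing columns. The right way to merge it can be specified with $O(k)$ bits, and Algorithm 3 tries every choice. It then selects a coarse-to-fine chain of candidates, penalizing disagreement between consecutive members.

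Let $\Pi$ be the Frobenius projection onto $\{U\in\mathbb R^{D\times k}:\|U\|_{\rm op}\le1\}$, and put $J=\lceil\log_2(400/\epsilon)\rceil$. Fix a $\frac12$-net $\mathcal S$ of the unit sphere of $\mathbb R^k$ with $|\mathcal S|\le5^k$. Also fix a $2^{-J}$-net $\mathcal Z\ni0$ of the unit ball of $\mathbb R^k$ with $|\mathcal Z|\le(3\cdot2^J)^k$.

> **Algorithm 3** Subspace selection
>
> Set $N=\max\{D,k4^J\}$, $n=k^28^J$ and $\lambda_j=2^{3(j-J)/2-1}$.
>
> **Phase 1.** Start a tree with the zero matrix at depth $0$. For $t=1,\dots,k4^J$, draw $f_t$. At each node $U$ of depth $t-1$, run $\mathrm{Tune}(f_t,U,N)$ and create the children
> $$\Pi\big(U-\sqrt{k/t}\;\bar gw^\top\big),\qquad w\in\mathcal S.$$
> Let $\mathcal N_j$ be the set of nodes of depth less than $k4^j$.
>
> **Phase 2.** Draw $n$ new tasks, with empirical mean $\hat{\mathbb E}$. On each, evaluate $\tilde\ell_f(U)=\min_{z\in\mathcal Z}f(Uz)$ for all $U\in\mathcal N_J$. Among chains with $U_0=0$ and $U_j\in\mathcal N_j$, minimize
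> $$\sum_{j=1}^J\hat{\mathbb E}\big[\phi_j+\lambda_j|\phi_j|\big],\qquad \phi_j(f)=\tilde\ell_f(U_j)-\tilde\ell_f(U_{j-1}).$$
>
> **Output:** the range of $U_J$.

## 4 QUERY COMPLEXITY

### 4.1 Notations and Definitions

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants. We assume $0<\epsilon\le c$, $1\le k\le D$ and $K\ge k$, and write $q=K/k$.

**Assumption 1.** Tasks are convex and $1$-Lipschitz, and $\mathbb E|f(0)|<\infty$.

This assumption is always in force. It gives $f(0)-1\le\ell_f(V)\le f(0)$. We call $\mathcal D$ *realizable* if $\ell_f(V^*)=\min_Bf$ almost surely.

Let $Q_K$ be the least call budget with which some learner returns a subspace of dimension at most $K$ and expected excess risk at most $\epsilon$, for every $\mathcal D$. Define $Q_K^{\rm re}\le Q_K$ in the same way, requiring the guarantee only for realizable $\mathcal D$.

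### 4.2 Main Results

**Theorem 1 (Learning).** *If $K\ge\lceil36k/\epsilon^2\rceil$, Algorithm 2 gives*
$$Q_K\le C\left(\frac{kD}{\epsilon^2}+\frac{k^2}{\epsilon^6}\right).$$
*Conversely, $Q_K\ge ckD/\epsilon^2$ whenever $D\ge CK/\epsilon^2$.*

**Theorem 2 (Selection: upper bounds).**

*(a) Algorithm 3 returns a subspace of dimension at most $k$ with expected excess risk at most $\epsilon$. It uses at most $Ck^2/\epsilon^3$ tasks and $D\exp(Ck^2/\epsilon^2)$ calls.*

*(b) For every $K\ge k$,*
$$Q_K^{\rm re}\le(D/\epsilon)^C\exp\left(C\,\frac{kD}{K}\log\frac1\epsilon\right).$$

**Theorem 3 (Selection: lower bounds).**

*(a) Let $m=\min\{D,k/\epsilon^2\}$. If $K\le cm$, then*
$$Q_K^{\rm re}\ge\exp(ckm/K).$$

*(b) If $q\le c/\epsilon$ and $D\ge k^2/\epsilon^4$, then*
$$Q_K^{\rm re}\ge\exp\left(\frac{ck^2}{\epsilon^2q^3\log(2q)}\right).$$

**Theorem 4 (Number of tasks).** *Let $K=k$ and $D\ge k^2/\epsilon^2$. A learner with expected excess risk at most $\epsilon$ for every $\mathcal D$ needs at least $ck^2/\epsilon^3$ tasks, even with unlimited calls.*

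The proofs are in the appendix. Comparing the bounds gives the following summary.

**Corollary 1.** *The optimal number of calls behaves as follows.*

| Output dimension | Ambient dimension | Calls |
|---|---|---|
| $K\ge Ck/\epsilon^2$ | $D\ge CK/\epsilon^2$ | $Q_K=\Theta(kD/\epsilon^2)$ |
| $K\le ck/\epsilon^2$ | $D\ge k/\epsilon^2$ | $\log Q_K=\Omega\big(k^2/(K\epsilon^2)\big)$ |
| $K=O(k)$ | $k^2/\epsilon^4\le D\le e^{k^2/\epsilon^2}$ | $\log Q_K=\Theta(k^2/\epsilon^2)$, for $\epsilon\le c/q$ |
| $K\le cD$ | $D\le k/\epsilon^2$ | $c\frac{kD}{K}\le\log Q_K^{\rm re}\le C\frac{kD}{K}\log\frac1\epsilon$ |

**Remark 1.** The lower bounds cover every pipeline that returns a subspace, whatever regularizer it uses. They also hold for any larger class of losses, including nonconvex Lipschitz losses. The proof of Theorem 3 allows each call to return a subgradient as well, so lack of gradients is not the source of the exponential cost.

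**Remark 2.** In Theorem 3 each task is easy to solve alone, but the solutions that can be found span too many dimensions. A low-dimensional family of solutions is hidden in thin spikes. In part (a), a spike is one column of a random Gram matrix. In part (b), each spike encodes the whole Gram matrix, which raises the exponent by a factor $k$.

## 5 CONCLUSIONS

For convex Lipschitz tasks, polynomially many calls suffice to learn a subspace of dimension $O(k/\epsilon^2)$, and no smaller order of dimension can be guaranteed with such a budget. Reducing the dimension to $O(k)$ is possible at a cost exponential in $k^2/\epsilon^2$. These are worst-case results against the best arbitrary subspace. They show that a guarantee for efficient selection of prompt subspaces must use further structure of the tasks. When $D$ is large and $K/k$ grows while staying below the threshold, our bounds do not determine the exponent.

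# APPENDIX

## A PROOF OF THEOREM 1

We use the regret bound for projected online gradient descent [25]. With nonincreasing steps $\eta_t$ on a convex set of diameter $d$, every point $z$ of the set satisfies

$$\sum_{t=1}^T\langle g_t,z_t-z\rangle\le\frac{d^2}{2\eta_T}+\frac12\sum_{t=1}^T\eta_t\|g_t\|^2.\tag{1}$$

For a constant step, $d$ may be replaced by $\|z_1-z\|$.

**Lemma 1.** *For a fixed task $f$ and fixed $x\in B$, Algorithm 1 satisfies*
$$\mathbb E\big[f(\bar x)-f(x)+\langle\bar g,x\rangle+\|U^\top\bar g\|\big]_+\le7\sqrt{r/N},\qquad \mathbb E(\|\bar g\|-1)_+^2\le4D/N.$$
*In particular, $\mathbb E\|\bar g\|^2\le9$ when $N\ge D$.*

*Proof.* The smoothed function $f_\mu(x)=\mathbb Ef(x+\mu u)$ is convex and $1$-Lipschitz, and $f\le f_\mu\le f+\mu\sqrt D$. The conditional mean of $\hat g_t$ is $\nabla f_\mu(x_t)$ [15].

The difference quotient $\sigma(u)$ in Algorithm 1 is odd and $1$-Lipschitz in $u$. The Gaussian Poincaré inequality gives $\mathbb E\sigma^2\le1$ and $\operatorname{Var}(\sigma^2)\le4$, so $\mathbb E\sigma^4\le5$. Conditionally on the past, every $v$ therefore satisfies

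$$\mathbb E\langle\hat g_t,v\rangle^2\le\sqrt{15}\,\|v\|^2\le4\|v\|^2.\tag{2}$$

By convexity, the bracket in the lemma is at most

$$\mu\sqrt D+\frac1N\sum_t\langle\nabla f_\mu(x_t)-\hat g_t,x_t-x\rangle+\Big(\frac1N\sum_t\langle U^\top\hat g_t,z_t\rangle+\|U^\top\bar g\|\Big).$$

The first term equals $\sqrt{r/N}$. The second is a martingale average with second moment at most $16/N$. The third is the average regret, and by (1) and (2) its positive part has mean at most $2\sqrt{r/N}$. This proves the first claim.

Finally, $\bar g$ is an average of vectors in $B$ plus a martingale average with second moment at most $4D/N$. ∎

Suppose that $UU^\top=P_V$, and put $g=P_V^\perp\bar g$. For every $x\in V^*\cap B$,

$$-\langle\bar g,x\rangle-\|U^\top\bar g\|\le-\langle g,x\rangle\le\|P_{V^*}g\|.\tag{3}$$

**Upper bound.** The task $f_t$ is independent of $W_t$. Lemma 1 and (3) give
$$\mathbb ER(W_t)-R(V^*)\le\mathbb E\|P_{V^*}g_t\|+7\sqrt{T/N}.$$
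The nonzero $g_t$ are orthogonal, so $\sum_t\|P_{V^*}g_t\|^2/\|g_t\|^2\le k$. By Cauchy–Schwarz,
$$\mathbb E\sum_t\|P_{V^*}g_t\|\le\Big(k\sum_t\mathbb E\|g_t\|^2\Big)^{1/2}\le3\sqrt{kT}.$$
Since $W_{T+1}$ contains every $W_t$, its expected excess risk is at most $3\sqrt{k/T}+7\sqrt{T/N}\le\epsilon$. The algorithm makes $2TN$ calls.

**Lower bound.** Put $\gamma=24\epsilon$ and draw independent $\theta_1,\dots,\theta_k\sim\mathcal N(0,\gamma^2I/D)$. A task is $f(x)=\langle a,x\rangle$ with $a=\theta_i+w$. The index $i$ is uniform and is revealed to the learner, and $w\sim\mathcal N(0,I/D)$ is fresh. We enforce the Lipschitz condition at the end.

Here $\ell_f(V)=-\|P_Va\|$. Taking the span of the $\theta_i$ shows that $\mathbb ER(V^*)\le-\mathbb E\|\theta_1\|\le-\gamma/2$.

By linearity, we may assume that the queries to each task are orthonormal. A query $u$ then returns $\langle u,\theta_i\rangle$ plus fresh $\mathcal N(0,1/D)$ noise. The posterior of $\theta_i$ is Gaussian, with mean $\hat\theta_i$ and covariance $\Sigma_i\preceq\gamma^2I/D$.

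One call lowers $\sum_i\operatorname{tr}\Sigma_i$ by at most $D\|\Sigma_iu\|^2\le\gamma^4/D$. After $Q$ calls we thus have $\sum_i\mathbb E\|\hat\theta_i\|^2\le\gamma^4Q/D$. For the output $V$,
$$\mathbb E\|P_V\theta_i\|^2\le\mathbb E\|\hat\theta_i\|^2+\gamma^2K/D,\qquad \mathbb E\|P_Vw\|\le\sqrt{K/D}.$$
The expected excess risk is therefore at least
$$\gamma/2-\gamma^2\sqrt{Q/(kD)}-2\sqrt{K/D}.$$
This is at least $6\epsilon$ if $Q\le ckD/\epsilon^2$ and $D\ge CK/\epsilon^2$.

Now replace $a$ by $a/\max\{3,\|a\|\}$, which has norm at most $1$. Both $\Pr(\|a\|>3)$ and $\mathbb E(\|a\|-3)_+$ are at most $Ce^{-cD}$. Coupling with the tasks of slope $a/3$ leaves expected excess risk at least $2\epsilon-C(Q+2)e^{-cD}$. This exceeds $\epsilon$, because $Q\le D^2$ and $D\ge C/\epsilon^2$. ∎

## B PROOF OF THEOREM 2

### B.1 Part (a)

**The tree contains good candidates at every scale.** Let $U^*$ be an orthonormal basis of $V^*$, and write $\ell_f(U)=\min_{\|z\|\le1}f(Uz)$. Apply Lemma 1 to a minimizer of $f$ on $V^*\cap B$. For fixed $f$ and $U$, it gives
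$$\ell_f(U)-\ell_f(V^*)\le\mathbb E\big[\|U^{*\top}\bar g\|-\|U^\top\bar g\|\big]+7\sqrt{k/N}.$$
Hence

$$[\ell_f(U)-\ell_f(V^*)]_+\le\mathbb E\|(U-U^*)^\top\bar g\|+7\cdot2^{-J}.\tag{4}$$

Follow a path $U^{(1)}=0,U^{(2)},\dots$ in the tree whose label $w_t\in\mathcal S$ satisfies
$$\langle\bar g_tw_t^\top,U^{(t)}-U^*\rangle\ge\tfrac12\|(U^{(t)}-U^*)^\top\bar g_t\|.$$
Such a label exists because $\mathcal S$ is a $\frac12$-net. This path performs online gradient descent on a set of Frobenius diameter $2\sqrt k$. By (1) and Lemma 1, for every $T\le k4^J$,
$$\tfrac12\sum_{t\le T}\mathbb E\|(U^{(t)}-U^*)^\top\bar g_t\|\le2\sqrt{kT}+9\sqrt{kT}.$$

The node $U^{(t)}$ is independent of $f_t$. Take $T=k4^j$, and use (4) and $\ell_f\le\tilde\ell_f\le\ell_f+2^{-J}$. We obtain nodes $U_j^\circ\in\mathcal N_j$, determined by Phase 1 and $\mathcal D$, with

$$\mathbb E\,\mathbb E_f[\tilde\ell_f(U_j^\circ)-\ell_f(V^*)]_+\le30\cdot2^{-j}.\tag{5}$$

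This also holds for $U_0^\circ=0$.

By optimality of $V^*$, the difference inside (5) has nonnegative mean over $f$. Its mean absolute value is therefore at most twice the mean of its positive part. So the links $\phi_j^\circ$ of this chain satisfy

$$\mathbb E\,\mathbb E_f|\phi_j^\circ|\le180\cdot2^{-j}.\tag{6}$$

**Phase 2 finds a good chain.** Condition on the tree. Let $|\phi|\le1$ and $0<\lambda\le\frac12$. Then $e^{-\lambda\phi-\lambda^2|\phi|}\le1-\lambda\phi$, so
$$\mathbb E\exp\Big(n\lambda\big(\mathbb E_f\phi-\hat{\mathbb E}[\phi+\lambda|\phi|]\big)\Big)\le1.$$
Every link takes values in $[-1,1]$, and there are at most $|\mathcal N_j|^2\le\exp(4k^24^j)$ possible $j$-th links. Summing over them and applying Jensen's inequality gives

$$\mathbb E\max_{\phi_j}\big(\mathbb E_f\phi_j-\hat{\mathbb E}[\phi_j+\lambda_j|\phi_j|]\big)\le\frac{4k^24^j}{n\lambda_j}.\tag{7}$$

The links of a chain sum to $\tilde\ell_f(U_J)-f(0)$, and $\ell_f(\operatorname{range}U_J)\le\tilde\ell_f(U_J)$. Apply (7) to the selected chain, and compare its empirical objective with that of $(U_j^\circ)$. By (5) and (6), the expected excess risk is at most
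$$30\cdot2^{-J}+\sum_{j=1}^J\Big(180\lambda_j2^{-j}+\frac{4k^24^j}{n\lambda_j}\Big)=30\cdot2^{-J}+98\sum_{j=1}^J2^{(j-3J)/2}\le400\cdot2^{-J}\le\epsilon.$$

The algorithm draws $k4^J+k^28^J$ tasks and makes at most $|\mathcal N_J|(2N+n|\mathcal Z|)$ calls. These have the stated orders. ∎

### B.2 Part (b)

It suffices to reach excess risk $10\epsilon$. Put
$$b=\lfloor K/k\rfloor,\quad H=D^2\log(3/\epsilon),\quad \rho=(\epsilon/5)^{(D+1)/b},\quad T=\lceil H/(\rho\epsilon)\rceil,\quad N=\lceil CDT^2/\epsilon^4\rceil.$$
Let $\mathcal A$ initially be an $\epsilon$-net of the $k$-dimensional subspaces, in the operator norm of their projections. A volume bound allows $\log|\mathcal A|\le H$. In each of $T$ rounds, do the following.

1. Draw $b$ independent uniform members of $\mathcal A$, and let $V_t$ be their span.
2. Draw a new task $f$. Obtain a point $x^0$ from $\mathrm{Tune}(f,I,N)$, and $(\bar x,\bar g)$ from $\mathrm{Tune}(f,P_{V_t},N)$. Put $g=P_{V_t}^\perp\bar g$.
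3. Call the round a *mistake* if $f(\bar x)>f(x^0)+6\epsilon$. In that case delete all $V'\in\mathcal A$ with $\|P_{V'}g\|\le2\epsilon$, unless this would empty $\mathcal A$.

Return $V_t$ for a uniformly random $t$. The $T(4N+2)$ calls are within the stated bound.

By Lemma 1, (3), realizability and Markov's inequality, with probability at least $1-\epsilon$ every round satisfies

$$\|g\|\le2,\qquad f(x^0)\le\min_Bf+\epsilon,\qquad f(\bar x)-\min_Bf\le\|P_{V^*}g\|+\epsilon.\tag{8}$$

Under (8), a mistake implies $\|P_{V^*}g\|>5\epsilon$. The net point nearest to $V^*$ is therefore never deleted.

Fix an $\epsilon$-net $\mathcal G$ of $2B$ with $|\mathcal G|\le(5/\epsilon)^D$. For $g'\in\mathcal G$, let $\mathcal A(g')=\{V'\in\mathcal A:\|P_{V'}g'\|\le\epsilon\}$. Call a round *unlucky* if all its $b$ draws lie in some $\mathcal A(g')$ of size less than $\rho|\mathcal A|$. This has probability at most $|\mathcal G|\rho^b\le\epsilon$.

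Assume (8), and consider a mistake in a round that is not unlucky. Choose $g'\in\mathcal G$ within $\epsilon$ of $g$. Since $g\perp V_t$, all draws lie in $\mathcal A(g')$, so this set has size at least $\rho|\mathcal A|$. All its members are deleted. There can thus be at most $H/\rho\le\epsilon T$ such mistakes.

The quantity $\ell_f(V_t)-\min_Bf$ is always at most $1$. Under (8) it is at most $7\epsilon$ in rounds without a mistake. Each task is independent of its $V_t$, so the expected excess risk is at most $10\epsilon$. ∎

## C PROOF OF THEOREM 3

### C.1 Three Lemmas

**Lemma 2 (Planting).** *For $i\in[n]$, let $G_i$ be a compact convex set of $1$-Lipschitz affine functions that contains $0$, and let $f_i^0=\max_{h\in G_i}h$. Suppose that:*

1. *Every $V$ of dimension at most $K$ satisfies $\frac1n\sum_i\ell_{f_i^0}(V)\ge2\epsilon$.*
2. *There are random points $x^{(1)},\dots,x^{(n)}\in B$, spanning at most $k$ dimensions, such that $\Pr(h(x^{(i)})>0)\le2e^{-s}$ for every fixed $i$ and $h\in G_i$.*

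*Then $Q_K^{\rm re}\ge e^s/4-1$.*

*Proof.* Say that $h\in G_i$ *survives* if $h(x^{(i)})\le0$. Let $f_i$ be the maximum of the surviving functions. Then $f_i\ge0=f_i(x^{(i)})$, so the uniform distribution on the $f_i$ is realizable, with optimal risk $0$.

Fix the random bits of a learner with budget $Q$, and the indices of the tasks it draws. Run it on the $f_i^0$, and let $V$ be its output. For each call, fix an affine function that attains the maximum. By the minimax theorem, each $i$ also has an $h_i\in G_i$ with $\min_{V\cap B}h_i=\ell_{f_i^0}(V)$.

None of these functions depends on the planted points. For each $i$, with probability at least $1-2(Q+1)e^{-s}$, the function $h_i$ and all the functions fixed for the calls survive. On that event the run on the planted tasks is identical, and $\ell_{f_i}(V)=\ell_{f_i^0}(V)$. This remains true if each call also returns the slope of its fixed function.

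Losses are nonnegative, so the expected excess risk is at least $2\epsilon(1-2(Q+1)e^{-s})$. For this to be at most $\epsilon$, we need $Q+1\ge e^s/4$. ∎

For a vector $v$ divided into $n$ orthogonal blocks, let $v_i$ be its $i$-th block. Let $v_{-i}$ be $v$ with that block set to zero. From now on $n\ge8K$ and $\beta=\sqrt{8K/n}\le1$.

**Lemma 3 (Rank).** *If $v^{(1)},\dots,v^{(n)}$ span at most $K$ dimensions, then $\|v_i^{(i)}\|\le\beta\|v_{-i}^{(i)}\|$ for all but at most $n/4$ indices.*

*Proof.* For a violating index, the unit vector along $v_i^{(i)}$ has squared projection at least $\beta^2/(1+\beta^2)\ge\beta^2/2$ onto the span. These unit vectors are orthogonal, so there are at most $2K/\beta^2=n/4$ of them. ∎

Let $1\le r\le k$, and let $Z$ be uniform on $\{\pm r^{-1/2}\}^{r\times n}$, with columns $z_j$. For an absolute constant $C_0\ge5$, the event $\|Z\|_{\rm op}\le C_0\sqrt{n/r}$ has probability at least $\frac12$ [22, Theorem 4.4.5]. Condition on it, and put
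$$\Gamma=Z^\top Z,\qquad \alpha=\frac{1}{2C_0}\sqrt{\frac rn}\le\beta.$$
Then $\Gamma$ has rank at most $r$ and unit diagonal, and $\|\alpha\Gamma e_i\|\le\frac12$.

**Lemma 4 (Tails).** *Fix $a>0$, a vector $u$ with $\|u\|\le1$ and $u_i=0$, and a matrix $M$ with zero diagonal. Then*
$$\Pr(\langle u,\Gamma e_i\rangle>a)\le2e^{-a^2r/2},\qquad \Pr(\langle M,\Gamma\rangle>a)\le2\exp\Big(-\frac{a^2r^2}{4C_0^2n\|M\|_F^2}\Big).$$

*Proof.* We work with the unconditioned $Z$; conditioning costs the factor $2$. The first bound is Hoeffding's inequality given $z_i$.

For the second, write
$$\langle M,\Gamma\rangle=\sum_l\langle z_l,b_l\rangle,\qquad b_l=\sum_{j<l}(M_{lj}+M_{jl})z_j,$$
and put $v=\frac1r\sum_l\|b_l\|^2$. Exposing the columns in order gives $\mathbb E\exp(\lambda\langle M,\Gamma\rangle-\lambda^2v/2)\le1$. On the conditioning event, $v\le v_0:=2C_0^2n\|M\|_F^2/r^2$. Apply Markov's inequality with $\lambda=a/v_0$. ∎

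### C.2 Part (a)

Take $r=k$. The tasks depend only on a vector $y\in\mathbb R^n$ of coordinates:
$$f_i^0(y)=\tfrac12\Big[\frac\alpha2-y_i+\beta\|y_{-i}\|\Big]_+.$$
The set $G_i$ consists of the functions $\frac\kappa2(\frac\alpha2-y_i+\beta\langle u,y\rangle)$ with $\kappa\in[0,1]$, $\|u\|\le1$ and $u_i=0$.

Apply Lemma 3 to the minimizers of the $f_i^0$ on $V\cap B$. At least three quarters of them have value at least $\alpha/4$, so the average is at least $3\alpha/16$.

Choose $n=\lfloor c_1m\rfloor\le D$, with the absolute constant $c_1$ small enough that $3\alpha/16\ge2\epsilon$. The hypothesis $K\le cm$ ensures $n\ge640K$.

Plant the points $y^{(i)}=\alpha\Gamma e_i$. A member of $G_i$ can be positive at $y^{(i)}$ only if $\langle u,\Gamma e_i\rangle>1/(2\beta)$. By Lemma 4, Lemma 2 applies with
$$s=\frac{k}{8\beta^2}=\frac{kn}{64K}\ge10.$$
Hence $Q_K^{\rm re}\ge e^s/4-1\ge e^{s/2}$. ∎

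### C.3 Part (b)

Part (a) covers $k=1$. Assume $k\ge2$ and take $r=\lfloor k/2\rfloor$.

**A fixed mixing matrix.** There is an $n\times n$ Gram matrix $\Lambda$, of rank at most $r$ and with unit diagonal, such that

$$\sum_{j\ne i}\exp(r\Lambda_{ij}^2/4)\le6n\quad\text{for every }i.\tag{9}$$

To see this, draw $2n$ uniform vectors from $\{\pm r^{-1/2}\}^r$. Each summand has mean at most $\sqrt2$, so for some draw the sum over all ordered pairs is at most $6n^2$. Keep the $n$ vectors with the smallest row sums.

Using $x^2\le4e^{x^2/4}$ and $x^2\le8e^{x^2/8}$ in (9), we get, for every $L>0$,

$$\|\Lambda e_i\|^2\le\frac{25n}r,\qquad \sum_{j\ne i:\ r\Lambda_{ij}^2>L}\Lambda_{ij}^2\le\frac{48n}{r}e^{-L/8}.\tag{10}$$

**The tasks.** Use coordinates $(y,Y)\in\mathbb R^n\oplus\mathbb R^{n\times n}$, where the blocks $Y_j$ are the columns of $Y$. Define
$$f_i^0(y,Y)=\tfrac14\Big[\frac\alpha\beta\Big(\frac\alpha2-y_i\Big)+\|Y_i-\alpha y_{-i}\|+\beta\|Y_{-i}\|_F\Big]_+.$$
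To obtain $G_i$, replace each norm by an inner product with an element of the corresponding unit ball, and replace the positive part by a factor $\kappa\in[0,1]$. This set is compact and convex, and its members are $1$-Lipschitz.

Apply Lemma 3 separately to the $y$-parts and the $Y$-parts of the minimizers on $V\cap B$. Both conclusions hold for at least half of the indices. For each such index,
$$\frac\alpha\beta y_i\le\alpha\|y_{-i}\|\le\|Y_i-\alpha y_{-i}\|+\|Y_i\|\le\|Y_i-\alpha y_{-i}\|+\beta\|Y_{-i}\|_F.$$
The average of the $\ell_{f_i^0}(V)$ is therefore at least $\alpha^2/(16\beta)\ge c\sqrt{k/(qn)}$.

Choose $n=\lfloor c_2k/(q\epsilon^2)\rfloor$, with $c_2\le\frac12$ small enough that this average is at least $2\epsilon$. The hypotheses of part (b) give $n\ge8K$ and $n+n^2\le D$.

**The planted points.** Put
$$y^{(i)}=\alpha\Gamma e_i,\qquad Y_j^{(i)}=\alpha\Lambda_{ij}\,y_{-j}^{(j)}.$$
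The $y^{(i)}$ span at most $r$ dimensions. So do the $Y^{(i)}$, which are the images of the columns of $\Lambda$ under one linear map. The pairs therefore span at most $2r\le k$ dimensions. They lie in $B$, since (10) gives $\|Y^{(i)}\|_F\le\frac\alpha2\|\Lambda e_i\|\le\frac12$.

At the $i$-th planted point, $y_i=\alpha$ and $Y_i=\alpha y_{-i}$. A fixed member of $G_i$ can thus be positive there only if

$$\langle u,Y_{-i}^{(i)}\rangle>t,\qquad t:=\frac{\alpha^2}{2\beta^2}=\Theta(1/q),\tag{11}$$

where $u$ is a fixed matrix with $\|u\|_F\le1$.

Set $L=16\log(2/t)=O(\log(2q))$. By Cauchy–Schwarz and (10), the columns $j\ne i$ with $r\Lambda_{ij}^2>L$ contribute at most
$$\frac\alpha2\sqrt{48n/r}\;e^{-L/16}\le t/2$$
to the inner product in (11).

The remaining columns contribute $\alpha^2\langle M,\Gamma\rangle$. Here $M_{lj}=\Lambda_{ij}u_{lj}$ when $j\ne i$, $l\ne j$ and $r\Lambda_{ij}^2\le L$, and $M_{lj}=0$ otherwise. This matrix is fixed, has zero diagonal, and satisfies $\|M\|_F^2\le L/r$.

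Thus (11) requires $\langle M,\Gamma\rangle>t/(2\alpha^2)=n/(32K)$. By Lemma 4, Lemma 2 applies with
$$s=\frac{nr^3}{4096\,C_0^2K^2L}\ge\frac{ck^2}{\epsilon^2q^3\log(2q)}.$$
If $s\ge10$, this gives $Q_K^{\rm re}\ge e^{s/2}$. If $s<10$, the same inequality follows from Section C.2, which gives $Q_K^{\rm re}\ge e^5$. ∎

## D PROOF OF THEOREM 4

Put $m=\lfloor k/(17\epsilon)^2\rfloor$, $\gamma=\sqrt{k/m}$, $p=16\gamma$ and $\tau=1/32$. Then $17\epsilon\le\gamma\le34\epsilon$.

**The tasks.** By greedy packing and Hoeffding's inequality, there is a code $\mathcal C\subset\{\pm m^{-1/2}\}^m$ with $|\mathcal C|\ge e^{\tau^2m/2}$ and pairwise inner products at most $\tau$. For each $i\in[k]$, obtain $\mathcal C_i$ by flipping the coordinates of $\mathcal C$ with independent random signs. These codes are revealed to the learner. Draw a hidden uniform word $w_i\in\mathcal C_i$ for each $i$.

Use $k+m+mk\le D$ coordinates $(z,y,Y)\in\mathbb R^k\oplus\mathbb R^m\oplus\mathbb R^{m\times k}$, and write $\psi_i(a)=\frac12(e_i,a,ae_i^\top)$. There are two equally likely kinds of task.

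- A *linear task* is $f(x)=y_j$, with $j$ uniform in $[m]$.
- A *distance task* is $f(x)=\operatorname{dist}(x,\psi_i(\operatorname{conv}S))$, with $i$ uniform in $[k]$. The set $S$ is obtained from $\mathcal C_i$ by deleting each word other than $w_i$ independently with probability $p$.

**A good subspace.** The span of the $\psi_i(w_i)$ has loss $0$ on distance tasks. The matrix $W=[w_1,\dots,w_k]$ has independent uniform signs.

For linear task $j$, take the unit vector $z=W^\top e_j/\gamma$. The span contains $x=(z,Wz,W\operatorname{diag}z)$, which has $y_j=\gamma$ and $\mathbb E\|x\|^2=2+\gamma^2+(m-1)/m\le4$. Using the point $-x/\|x\|$ and Jensen's inequality gives

$$2\,\mathbb ER(V^*)\le-\gamma/2.\tag{12}$$

**Decoding an arbitrary subspace.** Let $\dim V\le k$. Choose $a_i\in\operatorname{conv}\mathcal C_i$ to minimize $\delta_i=\|P_V^\perp\psi_i(a_i)\|\le1$. Choose $\hat w_i\in\mathcal C_i$ to maximize $\theta_i=\langle\hat w_i,a_i\rangle$, so that $\|a_i\|^2\le\theta_i\le1$. Let $\delta$ and $\theta$ be the averages of $\delta_i$ and $\theta_i$. Let $\varphi$ be the fraction of indices with $\hat w_i=w_i$.

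Let $\Psi$ have columns $\psi_i(a_i)$ and range $E$. Since $\Psi^\top\Psi\succeq I/4$, we have $\dim E=k$ and $P_E\preceq4\Psi\Psi^\top$. Consequently,

$$\|P_VP_E^\perp\|_F^2\le\|P_V^\perp P_E\|_F^2\le4\sum_i\delta_i^2\le4k\delta.\tag{13}$$

Let $P_y$ project onto the $y$-coordinates. Then $\|P_EP_y\|_F^2\le\sum_i\|a_i\|^2\le k\theta$. With (13), the mean loss of $V$ on linear tasks is at least

$$-\|P_VP_y\|_F/\sqrt m\ge-\gamma(\sqrt\theta+2\sqrt\delta).\tag{14}$$

The mean loss $\bar\ell$ on distance tasks is at least $\delta$. For a second bound, put $g_i=(-\theta_ie_i,0,\hat w_ie_i^\top)$. These vectors are orthogonal to each other and to $E$, and $\|g_i\|^2\le2$. By (13), the average of $\|P_Vg_i\|$ is at most $3\sqrt\delta$.

Suppose $\hat w_i\notin S$. For all $x\in V\cap B$ and $b\in\operatorname{conv}S$,
$$2\|x-\psi_i(b)\|\ge\langle g_i,x-\psi_i(b)\rangle\ge\frac{\theta_i-\tau}2-\|P_Vg_i\|.$$
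This case has probability $p$ whenever $\hat w_i\ne w_i$. Hence
$$\bar\ell\ge p\Big(\frac{\theta-\varphi-\tau}4-2\sqrt\delta\Big).$$

Average the two bounds on $\bar\ell$, add (14), and minimize over $\theta$ and $\delta$:

$$\begin{aligned}2R(V)&\ge(2\gamma\theta-\gamma\sqrt\theta)+(\delta/2-18\gamma\sqrt\delta)-2\gamma(\varphi+\tau)\\&\ge-\gamma/8-162\gamma^2-2\gamma(\varphi+\tau).\end{aligned}\tag{15}$$

**The hidden words cannot be identified.** Give the learner full descriptions of $n\le\tau^3km/(8p)$ tasks. Let $n_i$ count the distance tasks with index $i$.

Given the data, $w_i$ is uniform among the words of $\mathcal C_i$ that were never deleted. Given $n_i$, the number of these words is distributed as $1+\operatorname{Bin}(|\mathcal C|-1,(1-p)^{n_i})$. Therefore
$$\Pr(\hat w_i=w_i\mid n_i)\le\frac1{|\mathcal C|(1-p)^{n_i}}\le\exp(2pn_i-\tau^2m/2).$$
By Markov's inequality, $n_i\le n/(k\tau)$ with probability at least $1-\tau/2$. In that case the last expression is at most $e^{-\tau^2m/4}$, which is at most $\tau/2$ for small $\epsilon$. Thus $\mathbb E\varphi\le\tau$.

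For small $\epsilon$ we also have $162\gamma^2\le\gamma/8$, so (15) gives $2\,\mathbb ER(V)\ge-3\gamma/8$. By (12), the expected excess risk is at least $\gamma/16>\epsilon$. Some choice of codes and hidden words therefore defeats the learner. Since $\tau^3km/(8p)\ge ck^2/\epsilon^3$, the theorem follows. ∎
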